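# Checking the Prior for the Constrained Multinomial with Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual check for prior-data conflict is known to be consistent for a multinomial with a fixed number of cells. Here the number of cells, $k+1$, and the prior may change with the sample size $n$, and the error of the check is averaged over the prior. The priors considered are log-concave in the square roots of the probabilities. Under two side conditions, which limit ties in the prior density and sparse cells, the check is proved to be consistent if and only if an expected chi-squared discrepancy is small relative to the variance of the log prior density. For two families of priors on ordered probabilities, with $k$ and $n/k$ tending to infinity, the exact requirements are $n/k^3\to\infty$ and $n/k^5\to\infty$. The criterion is also established for normal means with log-concave priors, under the condition on ties alone.

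## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. observations on $K=k+1$ cells with probabilities $\theta=(\theta_1,\ldots,\theta_K)$, and let $T_n$ be the vector of counts among the first $n$. Let the prior $\Pi$ have density $\pi$ with respect to volume on the simplex, with any constraints on $\theta$ expressed through its support. Write $M_n$ for the prior predictive distribution of $T_n$ and $m_n$ for its probability function. Put
$$P_n=M_n\{t:m_n(t)\le m_n(T_n)\},\qquad P_\infty=\Pi\{\theta':\pi(\theta')\le\pi(\theta)\}.\tag{1}$$
The first quantity is the check for prior-data conflict of Evans and Moshonov (2006). The second is what the check is meant to reveal, namely, how far into the tails of the prior the true value lies.

Evans and Jang (2011) proved that $P_n\to P_\infty$ for a class of continuous models and for the binomial. Englert, Evans, Jang, Ng, Nott and Seah (2018) proved this for the multinomial, at continuity points of a bounded, almost everywhere continuous $\pi$ whose level sets are null. A related limit for a check based on divergences appears in Nott, Wang, Evans and Englert (2020). In all of this work the dimension is fixed.

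The application to ordered probabilities in Englert et al. (2018) has 18 cells and 363 observations. The size of the dimension relative to $n$ caused difficulties there, and cells were grouped. This raises a question that a limit for fixed $k$ cannot answer: how much data does a given prior require before $P_n$ reports $P_\infty$?

That question is answered here for priors that are log-concave in $\sqrt\theta$, a class containing the symmetric trine prior and the ordered Dirichlet priors of that paper. Throughout, $\theta\sim\Pi$ and the error of the check is
$$\varepsilon_n=E|P_n-P_\infty|.$$
This also controls the error when a conflict exists, since conditioning on an event of prior probability $p$, such as $\{P_\infty\le0.05\}$, multiplies it by at most $1/p$. It gives no information about an individual $\theta$, so the results complement the pointwise theorem and do not contain it.

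The main step is a two-sided bound, with absolute constants, on the variance of $\log m_n(T_n)-\log\pi(\theta)$. For a log-concave density on $\mathbb R^k$, the concentration of $\log\pi(\theta)$ was established by Bobkov and Madiman (2011), and the sharp bound $k$ on its variance is given in Nguyen (2014) and Fradelizi, Madiman and Wang (2016). Bounds on the two terms separately cannot give consistency, which depends on their fluctuations cancelling.

The upper bound uses the dual form of Bochner's formula, as in Klartag (2009) and Kolesnikov and Milman (2017). It is applied once to the prior and once to the posterior, where the construction is modelled on the Stein kernels of Courtade, Fathi and Pananjady (2019). The lower bound uses second differences in the manner of Houdré (1997).

Section 2 gives the criterion, Section 3 applies it to ordered probabilities and Section 4 treats normal means. The theorems are proved in the Appendix.

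## 2 Checking the Prior

The map $x_i=\sqrt{\theta_i}$ takes the open simplex onto the positive part of the unit sphere in $\mathbb R^K$. The great circles there are the geodesics of the Fisher information metric. The following condition is assumed.

(A) The function $h=-\log\pi$, with values in $(-\infty,\infty]$, is convex along great circles when regarded as a function of $x$.

The density need not be smooth, and it may jump at the boundary of the constraint set.

**Example 1.** *Priors satisfying (A).*

Along a great circle a linear form in $x$ is a sinusoid, so it is log-concave where it is positive. Hence (A) holds for any product of nonnegative powers of linear forms, restricted to the set where these forms are positive. This covers every Dirichlet with parameters at least 1, truncated by any inequalities $\theta_i\ge c\,\theta_j$. It covers the densities proportional to $\prod_i(\theta_i-\theta_{i+1})^{\beta_i-1}$ on ordered probabilities when all $\beta_i\ge1$, because $\theta_i-\theta_{i+1}=(x_i-x_{i+1})(x_i+x_{i+1})$. It also covers the symmetric trine prior $\pi\propto(1-2\sum\theta_i^2)^{1/2}$ of quantum state estimation, since by Heron's formula
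$$1-2\textstyle\sum\theta_i^2=(x_1+x_2+x_3)(-x_1+x_2+x_3)(x_1-x_2+x_3)(x_1+x_2-x_3).$$

Three numbers determine the behavior of the check. They are $V=\operatorname{Var}\log\pi(\theta)$ and
$$J_n=E\sum_{i=1}^K\frac{\{nE(\theta_i\mid T_{n-1})-T_{n-1,i}-1\}^2}{T_{n-1,i}+1},\qquad R_n=E\sum_{i=1}^K\frac1{1+n\theta_i}.\tag{2}$$
So $J_n$ is an expected chi-squared discrepancy between the counts, each increased by 1, and their posterior estimates. It measures how far the prior moves the estimates away from the data. The quantity $R_n$ is a smoothed count of the sparse cells.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k,n\ge1$ and every prior satisfying (A),*
$$cJ_n-CR_n\le E\operatorname{Var}\{\log m_n(T_n)\mid\theta\}\le\operatorname{Var}\{\log m_n(T_n)-\log\pi(\theta)\}\le C(J_n+R_n).$$

Thus, apart from sparse cells, the whole discrepancy between the two log densities has the same order as its sampling noise.

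Let $w(\delta)=\sup_y\Pi(|\log\pi(\theta)-y|\le\delta)$.

**Theorem 2.** *(i) Under (A), and with $C$ absolute,*
$$\varepsilon_n\le C\left\{V^{-1/2}+\left(\frac{J_n+R_n}{V}\right)^{1/3}\right\}.$$
*(ii) Consider any sequence of problems $(k,n,\pi)$ satisfying (A) and the following conditions.*

*(B1) $V$ is bounded away from 0 and $\lim_{\delta\downarrow0}\limsup w(\delta\sqrt V)=0$.*

*(B2) $R_n=o(J_n+V)$.*

*Then $\varepsilon_n\to0$ if and only if $J_n/V\to0$. Moreover, (B1) holds whenever $V\to\infty$.*

Condition (B1) is a uniform version of the null level set condition of Englert et al. (2018). Condition (B2) says that sparse cells are not the dominant effect.

**Example 2.** *The unconstrained Dirichlet.*

For the Dirichlet$(\beta,\ldots,\beta)$ with $\beta>1$ fixed, $E(\theta_i\mid T_{n-1})=(T_{n-1,i}+\beta)/(n-1+K\beta)$. For $n\ge K$ this gives $J_n=O(R_n+K^2/n)$. Also $R_n\le\sum E(n\theta_i)^{-1/2}=O(K^{3/2}/\sqrt n)$, and $V$ has order $k$ by (14) below. So, as $k\to\infty$, the check is consistent whenever $n/k\to\infty$.

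**Example 3.** *Log-concavity in $\theta$ is not enough for Theorem 1.*

Let $K$ be even, $n=K^3$ and $\theta_i(s)=(1+(-1)^is)/K$ for $0\le s\le1/2$. Take the uniform prior on a thin convex neighborhood of this segment. Then $\log\pi$ is constant, and as the neighborhood shrinks $\operatorname{Var}\log m_n(T_n)$ tends to its value when $s$ is uniform.

In that limit, $-E\{\log m_n(T_n)\mid s\}$ is the entropy of $T_n$ given $s$ plus the Kullback-Leibler divergence of this distribution from $M_n$. By Stirling's formula the entropy is a constant plus $(K/4)\log(1-s^2)+o(K)$. The divergence is $O(\log n)$, as is seen by keeping only the prior mass within $n^{-1/2}$ of $s$. The variance is therefore at least of order $K^2$, while $J_n+R_n=O(K)$ for every prior by Lemma 6.

## 3 Checking the Prior for Ordered Probabilities

Englert et al. (2018) obtain priors on $\theta_1\ge\cdots\ge\theta_K$ by putting
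$$\theta_i=\sum_{j=i}^K\omega_j/j,\qquad \omega\sim\text{Dirichlet}(\beta_1,\ldots,\beta_K).\tag{3}$$
With $\theta_{K+1}=0$, the density is proportional to $\prod_{i=1}^K(\theta_i-\theta_{i+1})^{\beta_i-1}$.

**Theorem 3.** *Suppose $k\to\infty$, $n/k\to\infty$ and the prior is (3), with $1\le\beta_i\le\beta^*$ for a fixed $\beta^*$.*

*(i) If $\sum(\beta_i-1)/k$ is bounded away from 0, then $\varepsilon_n\to0$ if and only if $n/k^3\to\infty$.*

*(ii) If $\beta=(1,\ldots,1,1+\tau)$ with $\tau>0$ fixed, then $\varepsilon_n\to0$ if and only if $n/k^5\to\infty$. On the other hand, $E|M_n\{t:t_K\le T_{n,K}\}-P_\infty|\to0$ whenever $n/k^2\to\infty$.*

Part (i) includes their elicited priors with equispaced modes when the concentration parameter is proportional to $k$. Part (ii) is the family used for their data analysis, where $\tau=2.85$.

In (ii), $P_\infty$ depends only on the last probability. The check, however, also responds to chance inversions of neighboring counts, and these keep it from being consistent until $n$ is of larger order than $k^5$. So there is a wide range of sample sizes at which the data determine whether a conflict exists while $P_n$ does not recover $P_\infty$.

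## 4 Checking the Prior for Normal Means

Now let $T_n\sim N_k(\theta,I/n)$ and let $\pi$ be any log-concave density on $\mathbb R^k$, with covariance $\Sigma$. Define $P_n,P_\infty,\varepsilon_n,V$ and $w$ as before, with $m_n$ a density, and put $J_n=nE|T_n-E(\theta\mid T_n)|^2$.

**Theorem 4.** *(i) For all $k$ and $n$,*
$$J_n/2\le E\operatorname{Var}\{\log m_n(T_n)\mid\theta\}\le\operatorname{Var}\{\log m_n(T_n)-\log\pi(\theta)\}\le2J_n.$$
*(ii) Along any sequence of problems satisfying (B1), $\varepsilon_n\to0$ if and only if $J_n/V\to0$.*

*(iii) If $k\to\infty$ and $V/k$ is bounded away from 0, then $\varepsilon_n\to0$ if and only if $\operatorname{tr}(I+n\Sigma)^{-1}=o(k)$.*

In the setting of (iii) with $\Sigma=I$, the check is consistent exactly when $n\to\infty$, however fast $k$ grows. This part uses the solution of Bourgain's slicing problem by Klartag and Lehec (2024).

## 5 Conclusions

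Under (A), (B1) and (B2), the consistency of the check on a multinomial prior is decided by the single ratio $J_n/V$, whatever the dimension. Order constraints can raise the required sample size from $k$ to $k^3$ or $k^5$. The constants have not been computed, so these are statements about orders of magnitude. It remains open whether (B2) can be removed, and what the criterion should be for convex constraint sets that are not convex in $\sqrt\theta$.

## Appendix

The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that this holds in both directions. Constants are absolute unless stated otherwise. Put $L_n=\log m_n(T_n)$, $D_n=L_n+h(\theta)$ and $S_n=J_n+R_n$.

The first lemma connects the log densities with the tail probabilities (1). It holds for any joint distribution of $(\theta,T_n)$ and any statistic in place of $L_n$.

**Lemma 5.** *(i) If $D_n'$ is an independent copy of $D_n$, then $\varepsilon_n\le w(\delta)+P(|D_n-D_n'|>\delta)$.*

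*(ii) Let $\phi$ be the projection of $\mathbb R$ onto an interval of length $l$. If $E\operatorname{Var}\{\phi(L_n)\mid\theta\}\ge\kappa l^2$, then $\varepsilon_n\ge\kappa^2/4$.*

**Proof:** Drop the index $n$ and let primes denote an independent copy. If exactly one of $L'\le L$ and $-h'\le-h$ holds, then $|h-h'|\le|D-D'|$. This gives (i).

For (ii), let $L,\tilde L$ be i.i.d. given $\theta$, and let $G$ be their marginal distribution function. Then $E\{\phi(\tilde L)-\phi(L)\}_+\ge\kappa l$, so $P(L\le y<\tilde L)\ge\kappa$ for some $y$. Also $P\{\tilde L>y,\ G(\tilde L)\le G(y)+\kappa/2\}\le\kappa/2$. Hence $G(\tilde L)-G(L)>\kappa/2$ with probability at least $\kappa/2$. By symmetry, $2\varepsilon_n\ge E|G(\tilde L)-G(L)|\ge\kappa^2/2$. ∎

For the multinomial, fix $n$ and put $t=T_{n-1}$. Conditioning on $t$ is denoted by $E_*,\operatorname{Var}_*,\operatorname{Cov}_*$, and a bar denotes $E_*$. Define
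$$\lambda_i=n\theta_i,\quad p_i=\bar\theta_i,\quad\alpha_i=t_i+1,\quad d_i=\bar\lambda_i-\alpha_i,\quad a_i=\bar\lambda_i/\alpha_i,\quad\ell_i=\log a_i,$$
$$Z_i=\frac{\lambda_i-\alpha_i}{\sqrt{\alpha_i}},\qquad Z_i'=\frac{\lambda_i-t_i}{\sqrt{\lambda_i}},\qquad z_i=\bar Z_i,\qquad Q_n=\sum z_i^2.$$
Then $J_n=EQ_n$, $z_i^2=\alpha_i(a_i-1)^2$ and $\sum d_i=-k$. As in Robbins (1956),
$$m_n(t+e_i)=a_i\,m_{n-1}(t),\qquad\text{so that}\qquad L_n=L_{n-1}+\ell_{X_n}.\tag{4}$$
Let $\ell_i^\flat$ be the projection of $\ell_i$ onto $[-1,1]$. Elementary inequalities for the logarithm give
$$c(z_i^2-4z_i^4/\alpha_i)\le\bar\lambda_i(\ell_i^\flat)^2\le\bar\lambda_i\ell_i^2\le z_i^2,\qquad c(z_i^2-4z_i^4/\alpha_i)_+\le\bar\lambda_i\ell_i-d_i\le z_i^2.\tag{5}$$
The lower bounds need checking only when $|a_i-1|\le1/2$, since otherwise $z_i^2-4z_i^4/\alpha_i<0$.

**Lemma 6.** *For any prior, $J_n\lesssim K$, $EQ_n^2\lesssim K^2$ and $R_n\ge K^2/(K+n)\gtrsim K/n$. Also*
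$$\sum E\frac{1+Z_i^6}{\alpha_i}+\sum E(Z_i-Z_i')^2\lesssim R_n.$$
*In particular, $\sum E|z_i|^r/\alpha_i\lesssim R_n$ for $0\le r\le6$, and $\sum E(\bar Z_i')^2\lesssim S_n$.*

**Proof:** Given $\theta$, the standard binomial bounds are $E|\lambda_i-\alpha_i|^r\le C_r(1+\lambda_i)^{r/2}$ and $E\alpha_i^{-r}\le C_r(1+\lambda_i)^{-r}$. By Cauchy-Schwarz, $E|Z_i|^r\alpha_i^{-s}\le C_{r,s}(1+\lambda_i)^{-s}$. Also
$$E(Z_i'^2\mid\theta)=\{(n-1)(1-\theta_i)+\theta_i\}/n\le1.\tag{6}$$
If $\lambda_i\ge1$, then $E(Z_i'^4\mid\theta)\lesssim1$, and $|Z_i-Z_i'|\le(1+|Z_iZ_i'|)/\sqrt{\alpha_i}$ gives $E\{(Z_i-Z_i')^2\mid\theta\}\lesssim1/(1+\lambda_i)$. If $\lambda_i<1$, the same bound follows from the second moments of $Z_i$ and $Z_i'$. The remaining assertions follow from Jensen's inequality. ∎

The following consequence of Theorems 1.1 and 2.5 of Kolesnikov and Milman (2017) is needed. Let $\mu=e^{-W}\mathrm{vol}$ be a probability measure on a compact convex domain with smooth boundary, in the sphere or in $\mathbb R^k$, with $W$ smooth. Each smooth $g$ has a *potential* $\psi$, whose gradient is tangent to the boundary, such that
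$$\operatorname{Cov}_\mu(g,g')=E_\mu\langle\nabla\psi,\nabla g'\rangle\quad\text{for all smooth }g',$$
$$\operatorname{Var}_\mu g\ge E_\mu\{\|\nabla^2\psi\|^2+(\operatorname{Ric}+\nabla^2W)(\nabla\psi,\nabla\psi)\}.\tag{7}$$
Here $\|\cdot\|$ is the Hilbert-Schmidt norm. In particular, $\operatorname{Ric}+\nabla^2W\ge\rho>0$ implies $\operatorname{Var}_\mu g\le E_\mu|\nabla g|^2/\rho$.

Until Theorem 1 is proved, suppose that $h$ is smooth on such a domain inside the positive part of the sphere, and infinite outside it. This loses no generality. The interior of $\{h<\infty\}$ is exhausted by such domains, as is seen by central projection. On each of them $h$ is uniformly approximated by smooth averages of its rotations, and these are convex. The resulting priors converge in total variation, so every quantity involving only bounded functions of $\theta$ and finitely many posterior moments converges. Upper bounds on $\operatorname{Var}D_n$ pass to the limit by Fatou's lemma.

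On the sphere, $\operatorname{Ric}=k-1$ and $\nabla^2(-\log x_i)(\xi,\xi)=\xi_i^2/x_i^2+|\xi|^2$. The prior density with respect to spherical volume is proportional to $e^{-h}\prod x_i$, and the posterior density to $e^{-h}\prod x_i^{2t_i+1}$. So, for the posterior and on tangent vectors,
$$\operatorname{Ric}+\nabla^2W\ge\Lambda:=\operatorname{diag}(2n+2t_i/x_i^2)\ge2nI.$$
Put $Y_i=(\lambda_i-\bar\lambda_i)/\sqrt{\bar\lambda_i}$ and $\Gamma_{ij}=\operatorname{Cov}_*(Y_i,Y_j)$. The last consequence of (7) gives
$$\operatorname{Var}_*x_i\le1/(2n),\qquad0\le\Gamma\le2I.\tag{8}$$
Let $f_i=2\sqrt nZ_i'=2nx_i-2t_i/x_i$, let $\psi_i$ be its potential under the posterior, and put $B_i=\nabla x_i-\nabla\psi_i$. This is a tangent vector with coordinates $B_{ij}$ in $\mathbb R^K$, and for smooth $g$,
$$\operatorname{Cov}_*(f_i,g)=E_*\langle\nabla x_i-B_i,\nabla g\rangle.\tag{9}$$

**Lemma 7.** $E\|B\|^2\lesssim S_n$.

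**Proof:** Write $\Lambda[\xi]=\langle\Lambda\xi,\xi\rangle$. The derivative of $f_i$ along $\xi$ is $\langle\Lambda e_i,\xi\rangle$. So $\operatorname{Var}_*f_i=E_*\langle\Lambda e_i,\nabla\psi_i\rangle$, while (7) gives $\operatorname{Var}_*f_i\ge E_*\Lambda[\nabla\psi_i]$. Expanding the square,
$$E_*\Lambda[e_i-\nabla\psi_i]\le E_*\Lambda_{ii}-E_*f_i^2+\bar f_i^2.$$
Now $E\operatorname{tr}\Lambda=(4n-2)K$ and, by (6), $E|f|^2=4(n-1)k+4\le4nk$. Therefore
$$\sum E\Lambda[e_i-\nabla\psi_i]\le4n+2k-6+4n\sum E(\bar Z_i')^2.$$
On the other hand, $e_i-\nabla\psi_i=B_i+x_ix$, $\Lambda x=4nx-f$ and $\Lambda[x]=4n-2$. Since the $B_i$ are orthogonal to $x$,
$$\sum\Lambda[B_i+x_ix]\ge2n\|B\|^2-2|f|\,\|B\|+4n-2\ge n\|B\|^2-|f|^2/n+4n-2.$$
Hence $E\|B\|^2\le4\sum E(\bar Z_i')^2+6k/n$, and Lemma 6 applies. ∎

Define $A_{ij}=\delta_{ij}-\sqrt{p_ip_j}-\Gamma_{ij}$. By (8), $A$ has operator norm at most 2.

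**Lemma 8.** $E\|A\|^2\lesssim S_n$.

**Proof:** By (9), $\operatorname{Cov}_*(Z_i',Y_j)=E_*\{x_j(\delta_{ij}-x_ix_j-B_{ij})\}/\sqrt{p_j}$. So
$$A_{ij}=\delta_{ij}\Big(1-\frac{\bar x_j}{\sqrt{p_j}}\Big)+\frac{E_*\{(x_i-\sqrt{p_i})\theta_j\}}{\sqrt{p_j}}+\frac{E_*(x_jB_{ij})}{\sqrt{p_j}}-\operatorname{Cov}_*(Y_i-Z_i',Y_j).$$
The sum of squares of each term is bounded in turn.

For the first, $0\le1-\bar x_j/\sqrt{p_j}\le\operatorname{Var}_*x_j/p_j\lesssim1/(1+\bar\lambda_j)$, so its expectation is $\lesssim R_n$. By Cauchy-Schwarz, the second is at most $\sum E_*(x_i-\sqrt{p_i})^2\le2\sum\operatorname{Var}_*x_i\le K/n$, and the third is at most $E_*\|B\|^2$. By (8), the fourth is at most $2\sum\operatorname{Var}_*(Y_i-Z_i')$. Here $Y_i-Z_i$ differs by a function of $t$ from $(1-\sqrt{a_i})Y_i$, whose posterior variance is at most $2z_i^2$. Lemmas 6 and 7 complete the proof. ∎

The matrix $A$ describes the effect of one more observation. When $X_n=j$, we have $E(\lambda_i\mid T_n)=\bar\lambda_i+\sqrt{p_i/p_j}\,\Gamma_{ij}$. So, with $\eta_i=-\sqrt{p_i/p_j}\,A_{ij}$ on this event,
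$$E(\lambda_i\mid T_n)=\bar\lambda_i+1\{X_n=i\}-p_i+\eta_i,\qquad E_*\eta_i=0,\qquad E_*\eta_i^2=p_i\sum_jA_{ij}^2.\tag{10}$$

**Lemma 9.** $\sum Ez_i^4\lesssim S_n$.

**Proof:** Fix $i$ and omit it from the notation. Put $G(T_n)=\{E(\lambda\mid T_n)-T_{n,i}\}^3/T_{n,i}$, with $G=0$ when $T_{n,i}=0$. By (4), $E\{a\,G(t+e_i)\}=EG(T_n)$. Also $G(t+e_i)=(d+\Gamma_{ii})^3/\alpha$ and $a=1+d/\alpha$. Therefore
$$E\frac{d(d+\Gamma_{ii})^3}{\alpha^2}=E\Big\{G(T_n)-\frac{(d+\Gamma_{ii})^3}{\alpha}\Big\}.$$
By (10), $G(T_n)=(d+1-p+\eta)^3\rho$, where $|\rho-1/\alpha|\le2/\alpha^2$. The terms $d^3/\alpha$ on the right cancel, and $0\le\Gamma_{ii}\le2$, so
$$Ez^4\lesssim E\{|z|^3/\sqrt\alpha+z^2+1/\alpha+|\eta|z^2+\eta^2+|\eta|^3/\alpha\}.$$
Use $|z|^3/\sqrt\alpha\le z^2+z^4/\alpha$ and $|\eta|^3/\alpha\le\eta^2+\eta^6/\alpha^4$. Use also $|\eta|z^2\le\delta z^4+\eta^2/\delta$, with $\delta$ small enough for the first term to be absorbed on the left. Since $|\eta|\le|E(\lambda-\alpha\mid t,X_n)|+|d|+1$, Jensen's inequality gives $E\eta^6/\alpha^4\lesssim E(1+Z^6)/\alpha$. Now sum over $i$, using $\sum E\eta_i^2\le E\|A\|^2$ and Lemmas 6 and 8. ∎

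In the next lemma a superscript gives the sample size used in place of $n$.

**Lemma 10.** *For $n\le j\le2n$, we have $J_n\le3J_j+CR_n$, $S_j\asymp S_n$ and*
$$\sum_iE\frac{(d_i^{(j)}-d_i^{(n)})^2}{\alpha_i^{(j)}}\lesssim\frac{j-n}{n}S_n.$$

**Proof:** By (10), $d_i^{(n+1)}-d_i=(1+1/n)\eta_i+(1\{X_n=i\}-p_i)/n$. So $d_i^{(j)}$ is a martingale in $j$. Since $p_i/\alpha_i=a_i/n$, $a_i\le2+z_i^2$ and $\sum_rA_{ir}^2\le4$,
$$\sum_iE(d_i^{(n+1)}-d_i)^2/\alpha_i\lesssim E(\|A\|^2+Q_n+K/n^2)/n\lesssim S_n/n.$$
As $\alpha_i^{(j)}$ is nondecreasing in $j$, it follows that $J_{n+1}\le J_n+CS_n/n$. As $R_n/2\le R_j\le R_n$, iteration gives $S_j\lesssim S_n$. The same iteration, applied to the martingale $d_i^{(j)}-d_i^{(n)}$, gives the displayed bound.

Next, $E_*\alpha_i^{(j)}=\alpha_i+(j-n)p_i\le\alpha_i(1+a_i)$. By Cauchy-Schwarz, $z_i^2\le(1+a_i)E_*(z_i^{(j)})^2$. When $a_i>2$ we have instead $z_i^2\le z_i^4/\alpha_i$. So $J_n\le3J_j+CR_n$, and hence $S_n\lesssim S_j$. ∎

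**Lemma 11.** *Let $n\ge3$, let $\phi$ be nondecreasing and let $\mathcal E$ be an event determined by $t$. Suppose that, on $\mathcal E$, $\phi$ has slope 1 throughout $[L_{n-1}-1,L_{n-1}+1]$. Then*
$$cE(Q_n1_{\mathcal E})-CR_n\le C\big[S_n\,E\operatorname{Var}\{\phi(L_n)\mid\theta\}\big]^{1/2}.$$

**Proof:** If $n<K$, then $R_n\ge K/2\gtrsim J_n$ and there is nothing to prove. So let $n\ge K$.

Let $\Delta_r$ subtract the conditional expectation given $\theta$ and all of $X_1,\ldots,X_n$ except $X_r$. These operators are commuting orthogonal projections. For $N=\sum_r\Delta_rL_n$, we have $E(N\mid\theta)=0$ and
$$EN^2=nE(\Delta_nL_n)^2+n(n-1)E(\Delta_{n-1}\Delta_nL_n)^2.$$
By (4) and (5), the first term is at most $E\sum\bar\lambda_i\ell_i^2\le J_n$.

For the second term, use the notation for sample size $n'=n-1$, so that the conditioning is on $T_{n-2}$. Put
$$y_{ij}=E_*\lambda_i\lambda_j,\qquad y_{ij}^0=(1-1/n')\bar\lambda_i\bar\lambda_j(1+\delta_{ij}/\alpha_i).$$
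The event $(X_{n-1},X_n)=(i,j)$ has conditional probability $y_{ij}/n'^2$. On it, $L_n$ equals $\log(y_{ij}/y_{ij}^0)$ plus terms that do not involve both $i$ and $j$, and $\Delta_{n-1}\Delta_n$ removes those terms. Also $y\log^2(y/y^0)\le(y-y^0)^2/y^0$ and
$$\frac{y_{ij}-y_{ij}^0}{\sqrt{\bar\lambda_i\bar\lambda_j}}=-A_{ij}+\delta_{ij}\Big(1-a_i+\frac{a_i}{n'}\Big).$$
So the second term is $\lesssim S_{n-1}\lesssim S_n$, by Lemmas 8 and 10. Thus $EN^2\lesssim S_n$, and $E\{\phi(L_n)N\}$ is at most the right side of the asserted inequality.

Return to sample size $n$. We have $E\{\phi(L_n)N\}=nE\operatorname{Cov}\{\phi(L_n),L_n\mid\theta,t\}$. This covariance is nonnegative. On $\mathcal E$ it is at least $\operatorname{Var}(\ell^\flat_{X_n}\mid\theta,t)$, as is seen by writing both in terms of two independent copies of $X_n$. So $E\{\phi(L_n)N\}\ge E(U1_{\mathcal E})$, where
$$U=\sum\bar\lambda_i(\ell_i^\flat)^2-\frac1nE_*\Big(\sum\lambda_i\ell_i^\flat\Big)^2.$$
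Since $|\bar\lambda_i\ell_i^\flat-d_i|\lesssim z_i^2$, the posterior mean of $\sum\lambda_i\ell_i^\flat$ is $-k+O(Q_n)$. By (8) its posterior variance is at most $2Q_n$. The subtracted term therefore has expectation $\lesssim K^2/n\le2R_n$. Now (5) and Lemma 6 give $E(U1_{\mathcal E})\ge cE(Q_n1_{\mathcal E})-CR_n$. ∎

**Proof of Theorem 1:** The first inequality follows from Lemma 11 with $\phi$ the identity and $\mathcal E$ the whole space. It is trivial for $n\le2$, since then $R_n\gtrsim K$. The second is the decomposition
$$\operatorname{Var}D_n=E\operatorname{Var}(L_n\mid\theta)+\operatorname{Var}g,\qquad g=F+h,\quad F=E(L_n\mid\theta).$$
By the inequality of Efron and Stein (1981), the first term is at most $nE(\Delta_nL_n)^2\le J_n$. It remains to show that $\operatorname{Var}g\lesssim S_n$.

Let $v=(v_1,\ldots,v_K)$ be the gradient of the potential $\psi$ of $g$ under the prior, and put $u_i=v_i/x_i$. Then $\sum\theta_iu_i=0$ and $\sum|\nabla v_i|^2=\|\nabla^2\psi\|^2+|v|^2$. So (7) gives
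$$\operatorname{Var}g=E\langle v,\nabla F\rangle+E\langle v,\nabla h\rangle,\qquad E\sum(|\nabla v_i|^2+u_i^2)\le\operatorname{Var}g.\tag{11}$$
Differentiating the multinomial probabilities and using (4) gives $E\langle v,\nabla F\rangle=2\sum E\lambda_i\ell_iu_i$. The divergence theorem gives $E\langle v,\nabla h\rangle=E(\operatorname{div}v+\sum u_i)$.

Further, $\operatorname{div}v=\sum\langle\nabla x_i,\nabla v_i\rangle$ and $E(\sum f_iv_i\mid\theta)=2\langle x,v\rangle=0$. So (9) yields $E\operatorname{div}v=\sum E(\langle B_i,\nabla v_i\rangle-\bar f_iv_i)$. Adding $\sum\theta_iu_i=0$, we obtain
$$\operatorname{Var}g=\sum E(\langle B_i,\nabla v_i\rangle+N_iu_i),\qquad N_i=2\lambda_i\ell_i-\bar f_ix_i+1+\theta_i.\tag{12}$$
Applying (9) to the function $x_i$ gives $\bar f_i\bar x_i=2d_i+1+p_i+\bar B_{ii}$. Hence
$$N_i=2(\lambda_i-\bar\lambda_i)\ell_i+2(\bar\lambda_i\ell_i-d_i)-\bar f_i(x_i-\bar x_i)+(\theta_i-p_i)-\bar B_{ii}.$$
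By (5) and (8),
$$E_*N_i^2\lesssim z_i^2+z_i^4+(\bar Z_i')^2+p_i/n+E_*|B_i|^2.$$
So $\sum EN_i^2\lesssim S_n$ by Lemmas 6, 7 and 9. Cauchy-Schwarz in (12), together with (11), gives $\operatorname{Var}g\lesssim(S_n\operatorname{Var}g)^{1/2}$, as required. ∎

A large variance might be produced by a rare event, in which case it would not affect the check. The next lemma rules this out.

**Lemma 12.** *Along a sequence of problems satisfying (A), suppose $J_n$ is bounded away from 0 and $R_n=o(J_n)$. Then $\liminf P(Q_n>cJ_n)>0$ for some $c>0$.*

**Proof:** Write $J=J_n$. Lemma 6 implies $n\to\infty$. Let $H_j$ be $\sum_i(\bar\lambda_i\ell_i-d_i)$ at sample size $j$. For $0<\delta<1$ and $b=\lfloor\delta n\rfloor$, put $\Xi=\sum_{j=n}^{n+b-1}H_j/j$. By (5) and Lemmas 6 and 10, eventually $c_0\delta J\le E\Xi\lesssim J$, with $c_0$ absolute.

By (4), $L_j-L_{j-1}$ has conditional mean $(H_j-k)/j$ given the past, and second moment at most $J_j/j$. So $\Xi$ differs from $D_{n+b-1}-D_{n-1}$ by a constant and a martingale with variance $\lesssim J$. Theorem 1 and Lemma 10 give $\operatorname{Var}\Xi\lesssim J$, and hence $E\Xi^2=O(J^2)$.

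On the other hand,
$$0\le H_j\le Q_j\le2Q_n+2\sum_i(d_i^{(j)}-d_i^{(n)})^2/\alpha_i^{(j)}.$$
By Lemma 10, $\Xi\le2\delta Q_n+\Xi'$, where $\Xi'\ge0$ and $E\Xi'\le C\delta^2J$. Fix $\delta$ with $C\delta\le c_0/4$. The event $\{Q_n\le c_0J/8\}$ then contributes at most $c_0\delta J/2$ to $E\Xi$. Its complement contributes at least this much, so by Cauchy-Schwarz its probability is bounded away from 0. ∎

**Proof of Theorem 2:** Volume on the simplex has density proportional to $\prod x_i$ on the sphere, and this is log-concave along great circles. The Prékopa-Leindler inequality holds in its usual form on the sphere, with geodesic interpolation (Cordero-Erausquin, McCann and Schmuckenschläger, 2001). So $s\mapsto\operatorname{vol}\{\theta:h\le s\}$ is log-concave.

If $\zeta$ is an independent standard exponential variable, then $h+\zeta$ has the log-concave density $e^{-s}\operatorname{vol}\{h\le s\}$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Restricting to $\zeta\le1$ gives
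$$w(\delta)\le4(1+\delta)/\sqrt V.\tag{13}$$
So $V\to\infty$ implies (B1). By Lemma 5(i) and Theorem 1, $\varepsilon_n\le w(\delta)+CS_n/\delta^2$. Taking $\delta=(S_n\sqrt V)^{1/3}$ proves (i). If $J_n=o(V)$, then $S_n=o(V)$ by (B2), and taking $\delta$ to be a small multiple of $\sqrt V$ proves sufficiency in (ii).

For necessity, pass to a subsequence on which $J_n/V$ is bounded away from 0, and let constants depend on the subsequence. Then Lemma 12 applies, and $\operatorname{Var}L_{n-1}\le2V+2\operatorname{Var}D_{n-1}\lesssim J_n$. For a large fixed $\kappa$, Chebyshev's inequality shows that the event
$$\mathcal E=\{|L_{n-1}-EL_{n-1}|\le\kappa\sqrt{J_n}\}$$
satisfies $E(Q_n1_{\mathcal E})\gtrsim J_n$. Let $\phi$ be the projection onto the interval with center $EL_{n-1}$ and length $2\kappa\sqrt{J_n}+2\lesssim\sqrt{J_n}$. Lemma 11 gives $E\operatorname{Var}\{\phi(L_n)\mid\theta\}\gtrsim J_n$. By Lemma 5(ii), $\varepsilon_n$ is bounded away from 0. ∎

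**Proof of Theorem 3:** Constants may depend on $\beta^*$. Let $\Psi$ be the trigamma function, so that $1/y+1/(2y^2)\le\Psi(y)\le1/y+1/y^2$. Since $\log\pi=\sum(\beta_i-1)\log\omega_i$ up to a constant,
$$V=\sum(\beta_i-1)^2\Psi(\beta_i)-\Big\{\sum(\beta_i-1)\Big\}^2\Psi\Big(\sum\beta_i\Big)\ge\sum\frac{(\beta_i-1)^2}{2\beta_i^2}-1,\tag{14}$$
where the inequality uses Cauchy-Schwarz. In case (i) this gives $V\asymp K$. In case (ii), $K\omega_K$ converges to a gamma$(1+\tau)$ variable and $V\to\tau^2\Psi(1+\tau)$. So (B1) holds in both cases.

Next, $\theta_i\ge\sum_{j\ge i}\omega_j/K$, and the beta distribution of this sum gives $E\theta_i^{-1/2}\lesssim K/\sqrt{K-i+1}$. Therefore
$$R_n\le\sum E\lambda_i^{-1/2}\lesssim K^{3/2}/\sqrt n.\tag{15}$$
It will be shown that
$$\sum_{K/4\le i\le K/2}\min(1,K^3/n)^{\beta_i/2}\lesssim J_n\lesssim K^{5/2}/\sqrt n.\tag{16}$$
Given this, $R_n=o(V)$ in case (i), and $J_n=o(K)$ if and only if $n/K^3\to\infty$. In case (ii), Lemma 6 and (16) give $J_n\asymp\min(K,K^{5/2}/\sqrt n)$, so that $R_n=o(J_n)$. Both equivalences then follow from Theorem 2.

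For the upper bound in (16), put $x_0=\infty$, $x_{K+1}=0$ and
$$\gamma_i=\min(x_{i-1}-x_i,\ x_i-x_{i+1}),\qquad\chi=\min(1,\sqrt n\gamma_i).$$
On each face of $\{x_1>\cdots>x_K>0\}$, the field $\chi\nabla x_i$ is either zero or tangent. The prior density on the sphere is proportional to $e^{-W}=\prod(x_j^2-x_{j+1}^2)^{\beta_j-1}\prod x_j$. This is homogeneous of degree $O(K)$, and $|\partial_iW|\lesssim1/\gamma_i$. So $|\langle\nabla x_i,\nabla W\rangle|\lesssim1/\gamma_i+Kx_i$. The divergence theorem under the posterior gives
$$E_*\chi f_i=E_*\{\langle\nabla x_i,\nabla\chi\rangle-\chi\langle\nabla x_i,\nabla W\rangle+(2-k)x_i\chi\},$$
and consequently
$$|\bar Z_i'|\lesssim E_*\big[(1+|Z_i'|)\min\{1,1/(\sqrt n\gamma_i)\}+Kx_i/\sqrt n\big].$$
By (6) and Lemma 6,
$$J_n\lesssim\sum E\min\{1,1/(n\gamma_i^2)\}+K^2/n+R_n.$$
Since $\theta_j\le1/j$, we have $x_j-x_{j+1}\ge\omega_j/(2\sqrt K)$. The density of $\omega_j$ is $\lesssim K$, so each expectation in the sum is $\lesssim K\sqrt{K/n}$. This proves the upper bound.

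For the lower bound, let $K/4\le i\le K/2$. The event $\omega_i\le\min(1/K,\sqrt{K/n})$ has probability $\gtrsim\min(1,K^3/n)^{\beta_i/2}$. It is independent of $\sum_{j>K/2}\omega_j/(1-\omega_i)$, which exceeds $1/(4\beta^*)$ with probability at least $1/(4\beta^*)$. When both occur,
$$1/K\lesssim\theta_{i+1}\le\theta_i\le4/K,\qquad\theta_i-\theta_{i+1}\le4/\sqrt{Kn}.$$
Given such a $\theta$, the difference $\alpha_{i+1}-\alpha_i$ is a sum of bounded i.i.d. terms. Its mean is at least $-4\sqrt{n/K}$ and its variance has order $n/K\to\infty$. By the Berry-Esseen theorem it exceeds $3\sqrt{n/K}$ with probability bounded away from 0, while $\alpha_{i+1}\le9n/K$ with probability tending to 1. On the intersection, $p_i\ge p_{i+1}$ implies $d_i-d_{i+1}\ge\sqrt{\alpha_{i+1}}\ge\sqrt{\alpha_i}$, so $|z_i|+|z_{i+1}|\ge1$. Summing over $i$ proves (16).

Finally, in case (ii), $n/k^2\to\infty$ implies that $n\theta_K\to\infty$ and $(T_{n,K}+1)/(n\theta_K)\to1$ in probability. The last assertion follows from Lemma 5(i) applied to the statistic $\tau\log(T_{n,K}+1)$. ∎

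**Proof of Theorem 4:** For (i), rescale so that $n=1$ and $T=\theta+Z$, with $Z$ standard normal. Put $W=-\log m_1$, and let $E_*$ and a bar now refer to conditioning on $T$. Then $\nabla W(T)=T-\bar\theta$ and $\nabla^2W(T)=I-\operatorname{Cov}_*\theta$. The latter lies between 0 and $I$, since the posterior satisfies the Poincaré inequality with constant 1. Also $J=E|\nabla W|^2=E\operatorname{tr}\nabla^2W$.

The Gaussian Poincaré inequality gives $E\operatorname{Var}(W\mid\theta)\le J$. For $N=\langle Z,\nabla W\rangle-\operatorname{tr}\nabla^2W$, Gaussian integration by parts gives
$$E(N\mid\theta)=0,\qquad EWN=J,\qquad EN^2=J+E\|\nabla^2W\|^2\le2J.$$
Hence $E\operatorname{Var}(W\mid\theta)\ge J/2$.

It remains to bound the variance of $g=h-E(W\mid\theta)$ by $J$. By truncation and mollification, assume that $h$ is smooth on a smooth convex body. Here $J$ converges by dominated convergence and Fatou's lemma applies as before. Let $v$ be the gradient of the potential of $g$ under the prior, and let $\psi_i$ be the potential of $\theta_i$ under the posterior. Since $E\langle v,Z\rangle=0$,
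$$\operatorname{Var}g=E\operatorname{div}v-E\langle v,\nabla W\rangle=E\operatorname{div}v-\sum E\operatorname{Cov}_*(\theta_i,v_i)=\sum E\langle e_i-\nabla\psi_i,\nabla v_i\rangle.$$
By (7), $\sum E|\nabla v_i|^2\le\operatorname{Var}g$ and $E_*|e_i-\nabla\psi_i|^2\le1-\operatorname{Var}_*\theta_i$. Cauchy-Schwarz gives $\operatorname{Var}g\le J$, which proves (i).

Sufficiency in (ii) follows from Lemma 5(i). For necessity, suppose $J_n/V$ is bounded away from 0 along a subsequence, so that $\operatorname{Var}L_n\lesssim J_n$. The density $m_n$ is log-concave, so $\zeta-L_n$ has a log-concave density, as in the proof of (13). Moment comparison for such densities gives
$$E(L_n-EL_n)^4\lesssim(1+\operatorname{Var}L_n)^2\lesssim J_n^2.$$
If $\phi$ is the projection onto the interval $EL_n\pm\kappa\sqrt{J_n}$, then $E\{L_n-\phi(L_n)\}^2\lesssim J_n/\kappa^2$. For large $\kappa$, part (i) gives $E\operatorname{Var}\{\phi(L_n)\mid\theta\}\gtrsim J_n$, and Lemma 5(ii) applies.

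For (iii), $V\le k$ by Fradelizi, Madiman and Wang (2016), and (13) holds by the Euclidean Prékopa-Leindler inequality. So it is enough to show that, with $\rho=\operatorname{tr}(I+n\Sigma)^{-1}/k$,
$$\rho k\le J_n\le Ck/\log(1/\rho).$$
Since $J_n=k-nE\operatorname{tr}\operatorname{Cov}_*\theta$, the lower bound follows by comparison with the best linear estimator.

For the upper bound, treat $n$ as continuous. Then $\operatorname{Cov}_*\theta\le I/n$ and $\frac d{dn}E\operatorname{Cov}_*\theta=-E(\operatorname{Cov}_*\theta)^2$, so $J_n$ is nonincreasing. By the slicing theorem, a log-concave density on $\mathbb R^k$ with covariance $\Sigma'$ has entropy at least $\frac12\log\det\Sigma'-Ck$. For these facts see Klartag and Lehec (2024), equations (3), (6), (10) and (11). Put $s=\rho n$. De Bruijn's identity and the Gaussian upper bound on entropy give
$$J_n\log\frac1\rho\le\int_s^nJ_u\frac{du}u=2\{\operatorname{Ent}(m_s)-\operatorname{Ent}(m_n)\}\le\log\frac{\det(\Sigma+I/s)}{\det(\Sigma+I/n)}+Ck.$$
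The last logarithm is at most $\rho^{-1}\operatorname{tr}(I+n\Sigma)^{-1}=k$, and this completes the proof. ∎
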